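# The Cost of Regularization by Approximate Fixed Points of a Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RED-PRO framework confines the solution of an inverse problem to the fixed-point set of a denoiser. This set is often very small, so its authors proposed using $\epsilon$-approximate fixed points instead, and asked when these form a convex set and how they can be exploited. We determine the worst-case cost of exploiting them. Let $H\ne0$ have nullity $k\ge2$. Suppose a nonexpansive denoiser has an $\epsilon$-approximate fixed point that satisfies $Hx=y$ and lies within distance $R\ge2\epsilon$ of an initial guess. We seek any solution of $Hx=y$ with denoising residual at most $\eta$. For $\eta>\sqrt{\epsilon^2+2\epsilon R}$, a dimension-free number of denoiser calls suffices. For $\epsilon<\eta<\sqrt{\epsilon^2+2\epsilon R}$, the optimal number of calls, even for randomized algorithms, is $s^{-k}$ up to a factor polynomial in $k$, with an explicit $s\in(0,1)$. We also locate the threshold exactly for proximal denoisers and for $L$-Lipschitz demicontractive denoisers, $L\ge1$. Under an $\ell_\infty$ data constraint, improving on the proximal threshold by any constant factor is NP-hard even for soft thresholding. Finally, we settle the convexity question for proximal operators of seminorms.

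## 1. Introduction

In most imaging tasks the measurements do not determine the image, and a prior must supply the missing information. Plug-and-Play priors [18] and Regularization by Denoising (RED) [17] take this information from a denoiser $f$. Cohen, Elad and Milanfar [5] gave the idea a convex formulation, called RED-PRO, in which a data-fidelity term is minimized subject to $x=f(x)$. The constraint is convex whenever $f$ is demicontractive.

The weakness of this prior is that a practical denoiser changes almost every image. Soft thresholding, for example, fixes only the zero image. For this reason, [5] also considers the constraint $\|x-f(x)\|\le\epsilon$. That work observes that the constraint is generally nonconvex and gives no guarantee for it. It leaves open both the conditions for its convexity and the means of using it as a regularizer. Nonconvexity alone does not rule out an efficient algorithm, particularly one that may exceed the tolerance $\epsilon$.

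Existing complexity results do not decide the matter. Without a data constraint, the residual of a nonexpansive map with a fixed point can be reduced at a dimension-free rate that is known exactly [14]. With a constraint, optimal methods such as [11] control a projected residual, which omits the normal component. Methods for simple bilevel optimization [19] measure feasibility by the value of a convex function, so their relaxed constraint remains convex. Exponential lower bounds are classical for expansive maps [9, 4], and Diakonikolas [6] has identified, up to constants, how much expansion is tractable. We are not aware of earlier complexity bounds for the approximate fixed-point constraint.

In this paper we assume that some data-consistent image within distance $R$ of an initial guess has residual at most $\epsilon$. We ask for a data-consistent image with residual at most $\eta$. Our contributions are as follows.

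- **The exact exponent.** Consider nonexpansive denoisers and measurements $Hx=y$, where $H\neq0$ has nullity $k\ge2$, and let $R\ge2\epsilon$. For every $\eta$ strictly between $\epsilon$ and $\sqrt{\epsilon^2+2\epsilon R}$, we determine the optimal number of denoiser calls up to a factor polynomial in $k$. It is exponential, with a base close to $\sqrt{2\epsilon R}/\eta$ when $\eta\gg\epsilon$ (Theorem 4.3).

- **Exact thresholds.** The cost changes from exponential to dimension-free at $\eta=\sqrt{(LR+\epsilon)^2-R^2}$ for $L$-Lipschitz denoisers, $L\geq1$. Assuming demicontractivity does not move this threshold. For proximal denoisers the threshold is $\sqrt{\epsilon^2+\epsilon R}$ (Theorems 4.1 and 4.2).

- **Hardness for a known denoiser.** Under an $\ell_\infty$ data constraint, it is NP-hard to improve on the proximal threshold by any constant factor, even when $f$ is soft thresholding (Theorem 5.2).

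We also show that for proximal operators of seminorms, which include total-variation denoising, the approximate fixed-point set is convex only in two degenerate ranges of $\epsilon$ (Proposition 3.1).

Section 2 formulates the problem. Section 3 studies the geometry of approximate fixed points. Section 4 contains the algorithms and the matching lower bounds, and Section 5 treats soft thresholding. Section 6 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Denoisers and RED-PRO

A denoiser is a map $f:\mathbb R^n\to\mathbb R^n$, and $r=\mathrm{Id}-f$ is its residual. The norm $\|\cdot\|$ is Euclidean, and $P_C$ is the projection onto a closed convex set $C$. We write
$$\mathrm{Fix}(f)=\{x: r(x)=0\},\qquad \mathrm{Fix}_\epsilon(f)=\{x:\|r(x)\|\le\epsilon\}.$$

The denoiser is *nonexpansive* if it is 1-Lipschitz. It is *$d$-demicontractive*, $d\in[0,1)$, if $\mathrm{Fix}(f)\ne\emptyset$ and
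$$\|f(x)-z\|^2\le\|x-z\|^2+d\|r(x)\|^2\qquad\text{for all }x\in\mathbb R^n,\ z\in\mathrm{Fix}(f).$$
The strongest of these conditions is $d=0$, and it holds for every nonexpansive map with a fixed point. The denoiser is *proximal* if $f(x)=\arg\min_v\frac12\|x-v\|^2+\rho(v)$ for a closed proper convex function $\rho$. In that case $2f-\mathrm{Id}$ is nonexpansive [1].

RED-PRO minimizes a convex differentiable fidelity $\ell$, typically $\ell(x)=\frac12\|Hx-y\|^2$, over $\mathrm{Fix}(f)$. Two larger domains appear in [5]. One is the convex dilation $B_\delta(f)=\{x:\operatorname{dist}(x,\mathrm{Fix}(f))\le\delta\}$. The other gives the problem studied here:
$$\min_x\ \ell(x)\quad\text{s.t.}\quad x\in\mathrm{Fix}_\epsilon(f).\tag{2.1}$$

### 2.2. Problem Formulation

We work with the feasibility form of (2.1). An algorithm receives a closed convex set $C$ of data-consistent images, an initial guess $x_0\in C$, and numbers $\epsilon,R,\eta>0$. It is promised that
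$$\text{there is }z\in C\text{ with }\|z-x_0\|\le R\text{ and }\|r(z)\|\le\epsilon.\tag{P}$$
It succeeds if it returns a point of $C\cap\mathrm{Fix}_\eta(f)$.

The algorithm may evaluate $f$ adaptively at arbitrary points of $\mathbb R^n$. It may use randomness, and its output may lie at any distance from $x_0$. It must succeed with probability at least $1/2$ on every instance in the class considered. Except in Section 5, we count only denoiser calls.

A lower bound for $C=\{x:Hx=y\}$ applies to every solver of (2.1) with least-squares fidelity. Exact data consistency is not essential: for an $L$-Lipschitz denoiser, projecting an output $x$ onto $C$ changes its residual by at most $(1+L)\operatorname{dist}(x,C)$.

Conversely, a deterministic algorithm for general $C$ can be run on sublevel sets of $\ell$, after projecting $x_0$ onto them. Success can be checked, so we may bisect on the level. This gives a point of $\mathrm{Fix}_\eta(f)$ whose fidelity is, up to any prescribed error, at most that of every point of $\mathrm{Fix}_\epsilon(f)$ within distance $R$ of $x_0$.

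We use two classical results.

- **Kirszbraun's theorem [10].** A nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.
- **Rogers' covering bound [16].** There is an absolute constant $A_0$ such that, for $0<s<1$, the unit ball of $\mathbb R^k$ is covered by at most $A_0k^{5/2}s^{-k}$ balls of radius $s$. By projecting, we may take their centers in the unit ball.

## 3. Approximate Fixed-Points

One way around the difficulty, mentioned in [5], is to admit only denoisers for which $\mathrm{Fix}_\epsilon(f)$ is convex. We first show that this gains little in a standard family. We then measure how far from convex the set can be.

### 3.1. Convexity

Every seminorm is the support function of a compact convex set $D=-D$.

**Proposition 3.1.** *Let $f$ be the proximal operator of the support function of such a set $D\ne\{0\}$. Let $a_-$ be the radius of the largest centered ball of $\operatorname{span}D$ contained in $D$, and let $a_+=\max_{v\in D}\|v\|$.*

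1. *If $0<\epsilon<a_-$, then $\mathrm{Fix}_\epsilon(f)=B_\epsilon(f)$.*
2. *If $a_-\le\epsilon<a_+$, then $\mathrm{Fix}_\epsilon(f)$ is not convex.*
3. *If $\epsilon\ge a_+$, then $\mathrm{Fix}_\epsilon(f)=\mathbb R^n$.*

*Proof.* Moreau's decomposition [1] gives $r=P_D$. This map ignores the component orthogonal to $\operatorname{span}D$, so we may assume that $D$ spans $\mathbb R^n$. The residual is the identity on $D$, and its norm lies in $[a_-,a_+]$ outside $D$. This proves parts 1 and 3.

For part 2, let $v$ be a boundary point of $D$ of norm $a_-$. A supporting hyperplane at $v$ also supports the inscribed ball, so it is orthogonal to $v$. Hence $P_D(tv)=v$ for $t\ge1$, and by symmetry $\mathrm{Fix}_\epsilon(f)$ contains the line $\mathbb Rv$. If this closed set were convex, it would be invariant under translation along that line. Since $\epsilon<a_+$, there is an interior point $x$ of $D$ with $\|x\|=\epsilon$. For a small $t$ of suitable sign, $x+tv$ lies in $D$ and has norm greater than $\epsilon$. This is a contradiction. ∎

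In this family, then, a convex approximate fixed-point set is either a dilation that [5] already handles or no constraint at all.

### 3.2. The Convex Hull

For $L\ge1$ define
$$\eta_L=\sqrt{(LR+\epsilon)^2-R^2},\qquad\text{so that}\qquad\eta_1=\sqrt{\epsilon^2+2\epsilon R}.$$
If $f$ is $L$-Lipschitz and $z\in\mathrm{Fix}_\epsilon(f)$, then $\|(x-z)-r(x)\|=\|f(x)-z\|\le L\|x-z\|+\epsilon$. Squaring gives
$$\|r(x)\|^2\le2\langle r(x),x-z\rangle+(L\|x-z\|+\epsilon)^2-\|x-z\|^2.\tag{3.1}$$
The next statement is a quantitative form of a familiar property of nonexpansive maps; see Bruck [3].

**Proposition 3.2.** *If $f$ is $L$-Lipschitz, $L\ge1$, then every convex combination of points of $\mathrm{Fix}_\epsilon(f)$ that lie in a ball of radius $R$ belongs to $\mathrm{Fix}_{\eta_L}(f)$. The value $\eta_L$ is attained.*

*Proof.* Let $x=\sum_i\lambda_iz_i$ be such a combination. Then $\sum_i\lambda_i\|x-z_i\|^2\le R^2$, and hence $\sum_i\lambda_i\|x-z_i\|\le R$. Averaging (3.1) cancels the inner product and gives the bound.

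For equality, take $f(u,t)=\frac{L}{LR+\epsilon}(Ru,\eta_L|u|)$ on $\mathbb R^2$, which is $L$-Lipschitz. The points $(\pm R,\eta_L)$ have residual norm $\epsilon$, and their midpoint has residual norm $\eta_L$. ∎

We show next that, in the worst case, efficient algorithms lose exactly as much as convexification does.

## 4. The Complexity of Approximate RED-PRO

### 4.1. Above the Threshold

The basic routine is Halpern's iteration [8] with a projection and a constant weight. Its limit is Browder's approximant [2], and the unprojected iteration is studied in [6]. Our contribution here is the bound on the full residual.

> **Algorithm 1** (Anchored iteration)
>
> **Input:** an anchor $a\in C$, a weight $\beta\in(0,1)$, and $K\ge1$.
>
> Set $v_0=a$. For $i=0,\dots,K-1$, set $v_{i+1}=P_C\big(\beta a+(1-\beta)f(v_i)\big)$.
>
> **Output:** $v_K$.

**Theorem 4.1.** *Let $C$ be closed and convex, let $f$ be $L$-Lipschitz with $L\ge1$, and assume* (P). *Put $\Lambda=L+\epsilon/R$. With $a=x_0$ and $\beta=1-1/(L\Lambda)$, Algorithm 1 returns $v_K\in C$ with*
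$$\|r(v_K)\|\le\eta_L+2R\,\frac{\Lambda+1}{\Lambda-1}\,\Lambda^{-K}.$$

*Proof.* See Appendix A.1. ∎

For a proximal denoiser, apply the theorem to $2f-\mathrm{Id}$, whose residual is $2r$, with $L=1$ and tolerance $2\epsilon$. Every $\eta$ larger than
$$\eta_*=\sqrt{\epsilon^2+\epsilon R}$$
is then reached with a dimension-free number of calls.

### 4.2. Below the Threshold

For the rest of this section, $H\ne0$ is any fixed matrix whose null space $V$ has dimension $k\ge2$. The instances have $C=\{x:Hx=y\}$ with $y$ in the range of $H$. We denote the orthogonal projection onto $V$ by $P$.

**Theorem 4.2.** *Consider either of the following cases:*

1. *$L\geq1$, $\eta<\eta_L$, and the denoisers are $L$-Lipschitz and $0$-demicontractive;*
2. *$\eta<\eta_*$, and the denoisers are proximal operators of norms.*

*There is $\gamma>0$, independent of $H$, $n$ and $k$, such that every algorithm needs at least $\frac12\exp(\gamma(k-1))-1$ calls in the worst case.*

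*Proof.* See Appendix A.3. ∎

Part 1 shows that the central assumption of RED-PRO does not help with approximate fixed points. Indeed, for $L>1$ the threshold stays above $R\sqrt{L^2-1}$, however small $\epsilon>0$ is.

### 4.3. The Exact Exponent

We now determine the cost of each improvement over $\eta_1$ for nonexpansive denoisers. Assume $R\ge2\epsilon$, and define for $s\in[0,1]$
$$\Phi(s)=\max_{0\le p\le\epsilon}\left[(1-s^2)p^2+\Big(\sqrt{\epsilon^2-p^2}+s\sqrt{p(2R-p)}\Big)^2\right]^{1/2}.\tag{4.1}$$
Write $q=\sqrt{\epsilon^2-p^2}$ and $m=\sqrt{p(2R-p)}$. Expanding the square gives
$$\Phi(s)^2=\epsilon^2+2\max_{0\le p\le\epsilon}\big[s^2p(R-p)+sqm\big].\tag{4.2}$$
Thus $\Phi$ is continuous and strictly increasing, and $\Phi(0)=\epsilon$.

The vectors $(p,q)$ and $(R-p,m)$ have norms $\epsilon$ and $R$, and their sum is $(R,q+m)$. They are parallel when $p=\epsilon R/(R+\epsilon)$. By the triangle inequality, $\Phi(1)=\max_p(q+m)=\eta_1$.

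**Theorem 4.3 (Main result).** *Let $R\ge2\epsilon$ and $\epsilon<\eta<\eta_1$, and let $s\in(0,1)$ solve $\Phi(s)=\eta$. Let $H\neq0$ have nullity $k\ge2$. Denote by $N$ the least number of calls with which an algorithm succeeds for all $y$, all $x_0\in C$, and all nonexpansive $f$ satisfying* (P). *Then*
$$s^{1-k}-1\ \le\ N\ \le\ A\,k^7s^{-k},$$
*where $A$ depends only on $\epsilon$, $R$ and $\eta$. The upper bound is achieved deterministically. The lower bound holds for randomized algorithms, even if $f(0)=0$ is assumed.*

*Proof.* See Appendices A.4 and A.5. ∎

By (4.1), $\Phi(s)\le\epsilon+s\sqrt{2\epsilon R}$. By (4.2), $\Phi(s)^2-\epsilon^2\ge s^2(\Phi(1)^2-\epsilon^2)$. The base of the exponential therefore satisfies
$$\frac{\sqrt{2\epsilon R}}{\sqrt{\eta^2-\epsilon^2}}\ \le\ \frac1s\ \le\ \frac{\sqrt{2\epsilon R}}{\eta-\epsilon}.$$
For example, if $R=200\epsilon$, a residual of $20.1\epsilon$ costs a dimension-free number of calls. A residual of $10\epsilon$ costs at least $2^{k-1}-1$ calls. This holds even when $H$ measures a single pixel.

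The upper bound restarts Algorithm 1 from the points of a covering. To obtain the exact base, the anchors must approximate a point obtained by shifting $z$ along its own residual, and not $z$ itself. This shift determines the radius $M_j$ below.

> **Algorithm 2** (Anchored search)
>
> **Input:** $s\in(0,1)$ and integers $J,K\ge1$.
>
> For $j=1,\dots,J$:
>
> - Set $p_j=j\epsilon/J$, $q_j=\sqrt{\epsilon^2-p_{j-1}^2}$ with $p_0=0$, and $m_j=\sqrt{p_j(2R-p_j)}$.
> - Set $\theta_j=sm_j/(q_j+sm_j)$ and $M_j=2R-(1+\theta_j)p_j$.
> - Cover the ball of radius $M_j$ about $x_0$ in $C$ by balls of radius $sM_j$, as in Rogers' bound.
> - From each center, run $K$ steps of Algorithm 1 with $\beta=p_j/R$.
>
> **Output:** the result with the smallest residual norm.

The lower bound hides the solution in a random cone. Hiding a random direction is a standard device in oracle complexity [13, 15]. The work lies in building a nonexpansive denoiser whose cone is as narrow as Algorithm 2 permits.

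## 5. Soft Thresholding

The preceding lower bounds rely on the denoiser being unknown. We now show that the threshold $\eta_*$ persists for a fully known denoiser,
$$f(x)_i=\operatorname{sign}(x_i)\max(|x_i|-1,0),\qquad\|r(x)\|^2=\sum_i\min(|x_i|,1)^2.$$
We take $C=\{x:\|Hx-y\|_\infty\le\nu\}$, which models quantized measurements. It is the zero set of the fidelity $\frac12\operatorname{dist}^2(Hx-y,\{v:\|v\|_\infty\le\nu\})$. This fidelity is convex and has a Lipschitz gradient, as [5] requires.

The squared residual resembles a count of nonzero entries, so hardness of the exact problem is to be expected from sparse approximation [12]. The point here is the sharp constant. We use the following result of Guruswami and Lee.

**Theorem 5.1** ([7]). *Fix integers $Q,\chi\ge2$ and $\nu>0$. Given a $Q\chi$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish between two cases:*

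- *(Yes) There is a $\chi$-coloring in which every hyperedge contains every color at least $Q-1$ times.*
- *(No) Every set of at least $\nu n$ vertices contains a hyperedge.*

**Theorem 5.2.** *Fix a rational value of $R/\epsilon>0$ and $\delta\in(0,1)$. Let $f$ be soft thresholding and $C=\{x:\|Hx-y\|_\infty\le\nu\}$, with rational inputs $H,y,\nu,x_0,\epsilon^2$. Under the promise* (P), *it is NP-hard to find $x\in C$ with $\|r(x)\|\le(1-\delta)\eta_*$.*

*Proof.* Put $\mu=1+R/\epsilon$, and write $1/(\mu+1)=j/\chi$ with integers $1\le j<\chi$. Choose a rational $\nu\in(0,1)$ with $(1-\nu)^{3/2}>1-\delta$, and an integer $Q\ge\mu/\nu$.

Given a hypergraph from Theorem 5.1, let each row of $H$ average the entries of $x$ over one hyperedge. Let $y$ and $x_0$ be all-ones vectors, and set $\epsilon^2=n/\mu$. Then $x_0\in C$ and $\eta_*^2=\mu\epsilon^2=n$.

In the Yes case, let $S$ be the union of the $j$ smallest color classes, so that $|S|\le n/(\mu+1)$. Set $z_i=\mu$ on $S$ and $z_i=1/\mu$ elsewhere. Each hyperedge has between $jQ-j$ and $jQ+\chi-j$ vertices in $S$. The fraction of its vertices in $S$ is thus within $1/Q$ of $1/(\mu+1)$. The average of $z$ over the hyperedge is therefore within $\mu/Q\le\nu$ of
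$$\frac1\mu+\frac{\mu-1/\mu}{\mu+1}=1.$$
Hence $z\in C$. Moreover,
$$\|r(z)\|^2=|S|+\frac{n-|S|}{\mu^2}\le\frac n\mu=\epsilon^2,\qquad\|z-x_0\|=(\mu-1)\|r(z)\|\le R,$$
so (P) holds.

In the No case, let $x\in C$. The set $\{i:x_i<1-\nu\}$ contains no hyperedge, so it has fewer than $\nu n$ elements. Hence $\|r(x)\|^2\ge(1-\nu)^3n>(1-\delta)^2\eta_*^2$.

Running a polynomial-time solver for its time bound and checking its output would distinguish the two cases. ∎

## 6. Conclusion

Approximate fixed points can be used efficiently as a regularizer, provided the tolerance may grow to its worst-case value over the convex hull. For nonexpansive denoisers this value is $\sqrt{\epsilon^2+2\epsilon R}$. Any fixed improvement has exponential cost, and for linear equality constraints with $R\ge2\epsilon$ we have determined its base. The lower bounds cover every method built from denoiser calls, including the adaptively averaged scheme suggested in [5].

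These are worst-case results, and they do not preclude good performance on particular images and denoisers. Two questions remain. For proximal denoisers, and for $L>1$, we have the exact threshold but not the exact exponent below it. Also, Theorem 5.2 uses an $\ell_\infty$ constraint, and we do not know the threshold for soft thresholding under equality constraints.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

The iteration map is a $1/\Lambda$-contraction of $C$. Let $\bar x$ be its fixed point. Put $\tau=\beta/(1-\beta)=L\Lambda-1$ and $t=\|\bar x-z\|$. The optimality condition for the projection gives
$$\langle r(\bar x)+\tau(\bar x-x_0),\bar x-z\rangle\le0.$$
Hence $\langle r(\bar x),\bar x-z\rangle\le\tau(Rt-t^2)$, and (3.1) yields
$$\|r(\bar x)\|^2\le2\tau(Rt-t^2)+(Lt+\epsilon)^2-t^2.$$
The right side is concave in $t$, since $\tau>L^2-1\geq0$. Its derivative vanishes at $t=R$, where its value is $\eta_L^2$. Thus $\|r(\bar x)\|\le\eta_L$.

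Next, $\|v_1-v_0\|\le(1-\beta)\|r(x_0)\|\le(\Lambda+1)R/(L\Lambda)$. The contraction estimate gives
$$\|v_K-\bar x\|\le\Lambda^{-K}\frac{(\Lambda+1)R}{L(\Lambda-1)}.$$
Since $r$ is $2L$-Lipschitz, the theorem follows. ∎

### A.2. A Hidden Cone

For $c\in(0,1)$ and a unit vector $w\in V$, let
$$\Gamma_w=\{x\in\mathbb R^n:\langle Px,w\rangle>c\|Px\|\}.$$

**Lemma A.1.** *Put $s=\sqrt{1-c^2}$. Suppose $\|x-f_0(x)\|>\eta$ for all $x\in C$. Suppose that for each unit $w\in V$, the map $f_w$ agrees with $f_0$ outside $\Gamma_w$. If an algorithm with at most $N$ calls succeeds with probability at least $1/2$ on every $f_w$, then $N+1\ge s^{1-k}$. If the maps agree only outside $\Gamma_w\cup\Gamma_{-w}$, then $N+1\ge\frac12s^{1-k}$.*

*Proof.* Draw $w$ uniformly from the unit sphere of $V$. A fixed point $x\in\mathbb R^n$ lies in $\Gamma_w$ with probability at most
$$\frac{\int_0^{\arcsin s}\sin^{k-2}\phi\,d\phi}{\int_0^\pi\sin^{k-2}\phi\,d\phi}\le\frac{s^{k-1}}2.$$
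The inequality follows from the substitution $\sin\phi=s\sin\psi$, under which $d\phi\le s\,d\psi$.

Fix the random choices of the algorithm and run it on $f_0$, stopping it if it attempts more than $N$ calls. Its queries and its output form at most $N+1$ points, none of which depends on $w$. If they all avoid $\Gamma_w$, the run on $f_w$ is identical and fails. The average success probability is therefore at most $(N+1)s^{k-1}/2$. With two cones this bound doubles. ∎

In each application we fix a unit vector $e\in V^\perp$ and a number $\eta'>\eta$, and we take
$$y=\eta'He,\qquad C=\eta'e+V,\qquad x_0=\eta'e,\qquad z=\eta'e+Rw.\tag{A.1}$$
The promise (P) holds for $f_w$ as soon as $\|z-f_w(z)\|\le\epsilon$.

### A.3. Proof of Theorem 4.2

**Part 1.** Choose $\eta'\in(\eta,\eta_L)$, so that $\|z\|<LR+\epsilon$. There is then $\theta\in(0,1)$ with $\theta\|z\|\le LR$ and $(1-\theta)\|z\|<\epsilon$. Put $\kappa=\theta\eta'/R$, and note that $\kappa\le L$. Define
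$$\xi(x)=\max\big(\langle Px,w\rangle-c\|Px\|,\,0\big),$$
$$g_w(x)=Px-(1-\theta)\xi(x)w+\operatorname{clip}\big(\langle x,e\rangle;\kappa\xi(x)\big)e,\qquad f_w=\frac{g_w}{1+2c},$$
where $\operatorname{clip}(t;b)$ is the projection of $t$ onto $[-b,b]$.

The map $g_w$ is Lipschitz. Almost everywhere, its Jacobian is one of
$$P,\qquad P-(1-\theta)w\nabla\xi^T+ee^T,\qquad P+\big(\pm\kappa e-(1-\theta)w\big)\nabla\xi^T,$$
where $\|\nabla\xi-w\|=c$. If $\nabla\xi$ is replaced by $w$, each of these matrices has norm at most $L$. In particular, the last one fixes $V\cap w^\perp$, vanishes on $V^\perp$, and sends $w$ to $\theta w\pm\kappa e$, whose norm is $\theta\|z\|/R\le L$. The replacement changes the norm by at most $c(1+\kappa)\le2cL$. Hence $f_w$ is $L$-Lipschitz.

The map $g_w$ does not increase the norm of either the $V$-component or the $V^\perp$-component of $x$. Thus $\|f_w(x)\|\le\|x\|/(1+2c)$. It follows that $\mathrm{Fix}(f_w)=\{0\}$ and that $f_w$ is $0$-demicontractive.

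As $c\to0$ we have $f_w(z)\to\theta z$. This computation takes place in the plane spanned by $w$ and $e$, so (P) holds for some $c>0$ independent of $w$ and of the dimension. Outside $\Gamma_w$, the map $f_w$ equals $f_0=P/(1+2c)$, whose residual on $C$ has norm at least $\eta'$. Lemma A.1 applies.

**Part 2.** Put
$$p=\frac{\epsilon R}{R+2\epsilon},\qquad q=\frac{2\epsilon\eta_*}{R+2\epsilon}.$$
Then $p^2+q^2=\epsilon^2$ and $p(R-p)=(\eta_*-q)^2$. Choose $\eta'\in(\max(\eta,\epsilon),\eta_*)$, and define $c\in(0,1)$ by $(1-c)p(R-p)=(\eta'-q)^2$. Let $v=pw+qe$, and let $f_0$ and $f_w$ be the proximal operators of the norms
$$\rho_0(x)=pc\|Px\|+\eta'\|x-Px\|,\qquad\rho_w(x)=\max\big(\rho_0(x),|\langle v,x\rangle|\big).$$

The map $f_0$ shrinks the two components of $x$ radially, by $pc$ and by $\eta'$. On $C$ its residual has $V^\perp$-component $\eta'e$, and so has norm at least $\eta'$.

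Let $x\notin\Gamma_w\cup\Gamma_{-w}$ and $x'=f_0(x)$. Since $Px'$ is a multiple of $Px$,
$$|\langle v,x'\rangle|\le pc\|Px'\|+q\|x'-Px'\|\le\rho_0(x').$$
Thus $\rho_w(x')=\rho_0(x')$. As $\rho_w\ge\rho_0$ everywhere, $f_w(x)=f_0(x)$.

Finally,
$$\langle v,z-v\rangle-\rho_0(z-v)=(1-c)p(R-p)-(\eta'-q)^2=0.$$
The linear function $\langle v,\cdot\rangle$ therefore supports $\rho_w$ at $z-v$. Hence $f_w(z)=z-v$, and $\|v\|=\epsilon$ gives (P). Lemma A.1 applies. ∎

### A.4. Proof of Theorem 4.3: Lower Bound

In this subsection, $s\in(0,1)$ denotes any number with $\eta':=\Phi(s)>\eta$. We prove that $N+1\ge s^{1-k}$. Letting $s$ decrease to $\Phi^{-1}(\eta)$ then gives the claim.

Put $c=\sqrt{1-s^2}$ and use (A.1). Let $p$ attain the maximum in (4.1), with $q$ and $m$ as in Section 4.3. Set $h_0=q+sm$, so that $\eta'^2=p^2c^2+h_0^2$.

**Step 1: $h_0\ge p$.** The derivative of the bracket in (4.2) tends to $+\infty$ as $p\to0$ and to $-\infty$ as $p\to\epsilon$. The maximizer is therefore interior, and it satisfies
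$$sm(R-2p)+q(R-p)=\frac{pm^2}q.$$
The left side is at most $(R-p)h_0$. Since $m^2\ge2p(R-p)$ and $q\le h_0$, the right side is at least $2p^2(R-p)/h_0$. Hence $h_0^2\ge2p^2$.

**Step 2: a denoiser whose residual has constant norm on $C$.** For $t\ge0$ let
$$\sigma(t)=\max(t-pc,0),\qquad h(t)=\sqrt{\eta'^2-\min(t,pc)^2}.$$
Write $Px=tu$, with $t\ge0$ and $u\in V$ a unit vector, and define
$$f_0(x)=\sigma(t)u+\big(\eta'-h(t)\big)e.$$
Then $f_0(0)=0$. On $C$ the residual is $\min(t,pc)u+h(t)e$, whose norm is exactly $\eta'$.

The planar curve $(\sigma,h)$ is 1-Lipschitz. Indeed, on $[0,pc]$ the function $\sigma$ is constant, and $|h'|=t/h\le pc/h_0\le1$ by Step 1. Beyond $pc$, the function $h$ is constant and $\sigma'=1$. Also $0\le\sigma(t)\le t$. For two points with $Px_i=t_iu_i$, we obtain
$$\begin{aligned}\|f_0(x_1)-f_0(x_2)\|^2&=(\sigma(t_1)-\sigma(t_2))^2+(h(t_1)-h(t_2))^2+\sigma(t_1)\sigma(t_2)\|u_1-u_2\|^2\\&\le(t_1-t_2)^2+t_1t_2\|u_1-u_2\|^2=\|Px_1-Px_2\|^2.\end{aligned}$$
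So $f_0$ is nonexpansive.

**Step 3: planting the solution.** The point $z$ lies in $\Gamma_w$. Define $f_w=f_0$ outside $\Gamma_w$, and set
$$f_w(z)=z-pw-qe=(R-p)w+(\eta'-q)e.$$
The residual at $z$ has norm $\epsilon$. We check that this partially defined map is nonexpansive.

Let $x\notin\Gamma_w$, and write $Px=tu$ with $\omega=\langle u,w\rangle\le c$. Abbreviate $\sigma=\sigma(t)$ and $h=h(t)$. Since $\|x-z\|\ge\|tu-Rw\|$,
$$\|x-z\|^2-\|f_0(x)-f_w(z)\|^2\ \ge\ t^2+R^2-\sigma^2-(R-p)^2-2\omega\big(tR-\sigma(R-p)\big)-(h-q)^2.$$
The right side is nonincreasing in $\omega$. Its value at $\omega=c$ is
$$E(t)=(t-Rc)^2-\big(\sigma-(R-p)c\big)^2+s^2m^2-(h-q)^2,$$
where we used $R^2-(R-p)^2=m^2$.

If $t\ge pc$, then $\sigma-(R-p)c=t-Rc$ and $h-q=sm$, so $E(t)=0$.

If $t<pc$, then $\sigma=0$ and
$$(h-q)^2-s^2m^2=(h-h_0)(h+h_0-2q)\le h^2-h_0^2=p^2c^2-t^2.$$
Consequently
$$E(t)\ge(pc-t)(2Rc-pc-t)-(pc-t)(pc+t)=2(pc-t)\big((R-p)c-t\big)\ge0,$$
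because $R\ge2\epsilon\ge2p$.

By Kirszbraun's theorem, $f_w$ extends to a nonexpansive map of $\mathbb R^n$. It satisfies (P), and it fixes $0$ because $0\notin\Gamma_w$. Lemma A.1 completes the proof. ∎

### A.5. Proof of Theorem 4.3: Upper Bound

We first describe a ball of successful anchors.

**Lemma A.2.** *Let $f$ be nonexpansive, and let $z\in C$ satisfy $\|z-x_0\|\le R$. Suppose $\|Pr(z)\|\le p$ and $\|r(z)-Pr(z)\|\le q$, where $0<p\le R/2$ and $q>0$. For $s\in(0,1)$ put*
$$m=\sqrt{p(2R-p)},\qquad\theta=\frac{sm}{q+sm},\qquad M=2R-(1+\theta)p.$$
*There is $b\in C$ with $\|b-x_0\|\le M$ and the following property. For every anchor $a\in C$ with $\|a-b\|\le sM$, the limit $\bar x$ of Algorithm 1 with $\beta=p/R$ satisfies*
$$\|r(\bar x)\|^2\le(1-s^2)p^2+(q+sm)^2.$$

*Proof.* Put $g=Pr(z)$ and $\lambda=(1-\beta)/\beta=R/p-1\ge1$, and define
$$b=z+(\lambda-\theta)g.$$
Then $b\in C$ and $\|b-x_0\|\le R+(\lambda-\theta)p=M$.

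Write $r(\bar x)-r(z)=\Delta_1+\Delta_2$ with $\Delta_1\in V$ and $\Delta_2\in V^\perp$. Since $C$ is affine, the fixed-point equation reads $\bar x=a-\lambda(g+\Delta_1)$. Nonexpansiveness and $\bar x-z\in V$ give
$$\|\Delta_1\|^2+\|\Delta_2\|^2\le2\langle\Delta_1,\bar x-z\rangle.$$
Substituting for $\bar x$, we get
$$\|\Delta_2\|^2\le2\langle\Delta_1,a-z-\lambda g\rangle-(1+2\lambda)\|\Delta_1\|^2.$$
Add $\theta\|g+\Delta_1\|^2$ to both sides. Since $1+2\lambda-\theta=M/p$ and $pM=m^2-\theta p^2$,
$$\begin{aligned}\theta\|g+\Delta_1\|^2+\|\Delta_2\|^2&\le\theta p^2+2\langle\Delta_1,a-b\rangle-\frac Mp\|\Delta_1\|^2\\&\le\theta p^2+\frac pM\|a-b\|^2\\&\le\theta(1-s^2)p^2+s^2m^2.\end{aligned}$$
By Cauchy–Schwarz, $(q+\|\Delta_2\|)^2\le q^2/(1-\theta)+\|\Delta_2\|^2/\theta$. Therefore
$$\|r(\bar x)\|^2\le\|g+\Delta_1\|^2+(q+\|\Delta_2\|)^2\le(1-s^2)p^2+\frac{s^2m^2}\theta+\frac{q^2}{1-\theta}.$$
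By the choice of $\theta$, the last two terms sum to $(q+sm)^2$. ∎

Now let $s=\Phi^{-1}(\eta)$, and run Algorithm 2 with the parameter $s'=sk/(k+1)$. Let $z$ be the point in (P), and choose $j$ with $p_{j-1}\le\|Pr(z)\|\le p_j$. Lemma A.2 applies with $(p_j,q_j,s')$, and one of the anchors $a$ lies within $s'M_j$ of the resulting point $b$. Since
$$q_j\le\sqrt{\epsilon^2-p_j^2}+\epsilon\sqrt{2/J},$$
the limit for this anchor has residual norm at most $\Phi(s')+\epsilon\sqrt{2/J}$.

We have $\|a-z\|\le3R$, so $\|r(a)\|\le7R$. The iteration contracts by the factor $1-\beta$, where $\beta\ge\epsilon/(JR)$. Thus $\|v_K-\bar x\|\le7R(1-\beta)^K/\beta$, and the output has residual norm at most
$$\Phi(s')+\epsilon\sqrt{\frac2J}+\frac{14JR^2}\epsilon\exp\Big(-\frac{K\epsilon}{JR}\Big).\tag{A.2}$$

By (4.2), $\Phi(s')^2-\epsilon^2\le\frac k{k+1}(\eta^2-\epsilon^2)$, and hence
$$\eta-\Phi(s')\ge\frac{\eta^2-\epsilon^2}{2\eta(k+1)}.$$
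So (A.2) is at most $\eta$ for some $J=O(k^2)$ and $K=O(k^2\log k)$, with constants depending only on $\epsilon$, $R$ and $\eta$. Finally, $(s')^{-k}\le3s^{-k}$. The number of calls is at most
$$J(K+1)\cdot3A_0k^{5/2}s^{-k}=O(k^7s^{-k}).\qquad∎$$
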